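# A Sharp Spectral Condition for Stable Convergence of Sum-Product Decoding to the Density-Evolution Limit on Regular Tanner Graphs of Logarithmic Girth

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Shibuya showed that the sufficient condition of Mooij and Kappen certifies convergence of sum-product decoding only on trees. We give a condition that applies to graphs with cycles. We consider regular LDPC codes of logarithmic girth, decoded by parallel updates from the usual zero initialization. The channel is memoryless and symmetric, has a log-likelihood ratio with finite moments, and lies above the density-evolution threshold. From the limit of density evolution we define a compact self-adjoint operator with spectral radius $\rho$. If $\rho<1$, then on every such graph, with high probability over the noise, all messages converge geometrically to an exact, linearly stable fixed point that agrees with density evolution. If $\rho>1$, then with high probability every fixed point that agrees with density evolution is linearly unstable. Both cases occur.

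*key words:* convergence of sum-product decoding, LDPC codes, density evolution, spectral radius, exchange of limits

## 1. Introduction

Sum-product decoding is normally run on graphs with cycles, for many more iterations than the girth. Mooij and Kappen [15] proved that the sum-product algorithm converges when a matrix of factor strengths has spectral radius less than one. Shibuya [18] showed that parity checks have the maximal strength, so that this condition holds for decoding only on trees. Convergence has been analyzed for two special families with cycles, in which all variable nodes [16] or all check nodes [2] have degree two.

For other LDPC codes the main tool is density evolution [17], which describes the decoder only until the iteration count reaches the order of the girth. Below the threshold, Lentmaier et al. [11] bounded the block error probability within that time. Korada and Urbanke [9] allowed infinitely many iterations for several decoders, also below the threshold. Kudekar and Macris [10] did so for LDGM codes at high noise. In statistical physics, convergence is expected to be governed by the stability of the tree recursion [6], [14]. Related rigorous results give approximate fixed points on sparse random graphs [5] and treat iterations for dense Gaussian models [1], [4].

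In this paper we study regular LDPC codes of logarithmic girth above the threshold, over symmetric channels whose log-likelihood ratio has finite moments. We replace the matrix of [15] by the linearization of density evolution, and express its spectral radius $\rho$ through two self-adjoint operators. For $\rho<1$, we prove that the parallel decoder on the finite graph converges with high probability, at a geometric rate independent of the length. The graph need not be random or expanding, and messages are not clipped. For $\rho>1$, we prove that with high probability no stable fixed point lies near the prediction of density evolution. The boundary $\rho=1$ is not decided.

Section 2 reviews the decoder, and Sect. 3 defines $\rho$. The two theorems are proved in Sects. 4 and 5. Section 6 gives an explicit criterion and examples, and Sect. 7 concludes.

## 2. Sum-Product Decoding and Density Evolution

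### 2.1 Sum-Product Decoding

Fix $l\ge2$, $r\ge3$ and $c_0>0$, and put $\Delta:=(l-1)(r-1)$. We consider Tanner graphs with $n$ variable nodes of degree $l$, check nodes of degree $r$, and girth at least $c_0\log n$. Such graphs exist for small $c_0$ [7].

Bits take the values $\pm1$. The channel is memoryless and output-symmetric, so we may assume that all transmitted bits are $+1$. Let $h_i$ be half the log-likelihood ratio of bit $i$. We assume that $h_i$ is not almost surely zero and that all its moments are finite. The letter $C$ denotes constants independent of $n$.

Let $E$ be the edge set, and let $N_i$ and $I_\mu$ be the neighborhoods of a variable $i$ and a check $\mu$. The edge $e=(i,\mu)$ carries a message $m_e$ from $i$ to $\mu$. The decoder is $m^0=0$, $m^{t+1}=F(m^t)$, where

$$F_e(m):=h_i+\sum_{\nu\in N_i\setminus\mu}\hat m_{(i,\nu)},\qquad \hat m_{(i,\nu)}:=\operatorname{artanh}\prod_{j\in I_\nu\setminus i}\tanh m_{(j,\nu)}.\tag{1}$$

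We call the edges $f=(j,\nu)$ occurring in $F_e$ the *children* of $e$, and write $f\to e$. Taking children repeatedly gives the computation tree of $e$. The matrix $A_{ef}:=\mathbf 1[f\to e]$ is the transpose of the matrix in [18]. Its row and column sums are $\Delta$.

A check message $\hat m$ is half the difference of two log-partition functions of $\pm1$ variables. Its derivatives are therefore combinations of cumulants, and every derivative of $F_e$ is bounded in terms of $l$, $r$ and its order. Moreover, if $x_j$ are the inputs of $\hat m$, then

$$\sum_j|\partial\hat m/\partial x_j|\le1.\tag{2}$$

Indeed, with $y_j=-\log|\tanh x_j|$, the $j$-th term equals $\sinh y_j/\sinh\sum_i y_i$.

### 2.2 Strength of a Path

Fix all children of an edge but one. We call the fixed messages *side inputs*. Then Eq. (1) becomes

$$g(x)=u+\operatorname{artanh}(b\tanh x),\tag{3}$$

where $b$ is a product of $r-2$ hyperbolic tangents, and $u$ is $h_i$ plus $l-2$ check messages.

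This map is the action of a positive $2\times2$ matrix on a likelihood ratio. A composition of such maps along a path thus has the form $v+\operatorname{artanh}(\theta\tanh(x+v'))$, with derivative

$$w(x)=\frac{2\theta}{(1-\theta^2)\cosh2(x+v')+1+\theta^2}.$$

We call $N:=\sup|w|=|\theta|$ the *strength* of the path. It is the strength, in the sense of [15], of the product matrix. It is submultiplicative, equals $|b|$ for one step, and equals $1$ for the empty path. The formula also gives $|w^{(j)}|\le C_j|w|$.

### 2.3 Density Evolution

We use the following standard facts [17]. On the infinite tree, $z=\tanh m^t_e$ is *symmetric*: given $|z|$, its sign is $\sigma$ with probability $(1+\sigma|z|)/2$. By martingale convergence, $m_e^t$ tends almost surely to a limit $m_e\in(-\infty,+\infty]$. The limits satisfy Eq. (1). We denote the laws of $m_e^t$ and $m_e$ by $\pi_t$ and $\pi$.

For every $k$, the event $m_e=+\infty$ is determined by the corresponding events at depth $k$. It therefore has probability $0$ or $1$. The channel is *above the threshold* when this probability is $0$, and we assume this throughout. In particular, the laws $\pi_t$ are tight.

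## 3. Spectral Radius of Linearized Density Evolution

### 3.1 Two Self-Adjoint Operators

Let the side inputs in Eq. (3) be independent with law $\pi$, and put $a:=\tanh u$. The linearization of density evolution acts on derivatives of test functions by

$$L\varphi(x):=\Delta\,\mathbb E[g'(x)\varphi(g(x))].$$

For $d\in\{1,3\}$, consider the Hilbert space of real power series on the unit disc with reproducing kernel $(1-zz')^{-d}$. The Möbius covariance of this kernel shows that

$$R_af(z):=\Big(\frac{\sqrt{1-a^2}}{1+az}\Big)^df\Big(\frac{z+a}{1+az}\Big)$$

is unitary with inverse $R_{-a}$. Let $H_1$ consist of the odd functions for $d=1$, and $H_3$ of the even functions for $d=3$. On $H_d$ define

$$\mathcal V:=\mathbb E\Big[\sqrt{1-a^2}\,\frac{R_a+R_{-a}}2\Big],\qquad \mathcal Cf(z):=\mathbb E\big[|b|^{(d+1)/2}f(|b|z)\big].$$

The operator $\mathcal V$ is self-adjoint. The operator $\mathcal C$ is diagonal, with eigenvalues $\mathbb Eb^{2j}$ $(j\ge1)$ tending to zero. Hence $S_d:=\Delta\,\mathcal C^{1/2}\mathcal V\mathcal C^{1/2}$ is compact and self-adjoint. We define

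$$\rho:=\max(\|S_1\|,\|S_3\|).\tag{4}$$

This is also the spectral radius of $\mathcal M:=\Delta\,\mathcal C\mathcal V$ on $H:=H_1\oplus H_3$.

The operator $S_3$ describes perturbations that preserve the symmetry of the message law, and $S_1$ describes those that break it. Similar sectors occur in replica calculations [12]. The role of symmetry-breaking perturbations was noted for approximate message passing in [3].

For a function $\Phi(z)$, put

$$U:=\tfrac12\sum_{\sigma=\pm1}(1+\sigma z)\Phi(\sigma z),\qquad W:=\tfrac12\sum_{\sigma=\pm1}(1+\sigma z)\frac{d}{dz}\Phi(\sigma z),\qquad Z:=U''.$$

Separating even and odd parts gives, with $z=\tanh x$,

$$\varphi(x):=\frac d{dx}\Phi(\tanh x)=(1-z^2)\big(W+(1-z)(Z-W')\big)=:\iota(W,Z).$$

The same separation shows that $\iota$ is injective on $H$. If $\Phi$ is a polynomial, we call $\varphi$ a *polynomial test function*.

**Lemma 1:** A polynomial test function $\varphi=\iota(W,Z)$ satisfies $L^k\varphi=\iota(\mathcal M^k(W,Z))$.

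(proof) The operator $L/\Delta$ replaces $\Phi$ first by $\Psi(z)=\mathbb E\Phi((z+a)/(1+az))$, and then by $\mathbb E\Psi(bz)$. All iterates are bounded and holomorphic on the disc, so we may differentiate under expectations.

Let $\bar a=\pm|a|$ with a fair sign, and let $z'=(z+\bar a)/(1+\bar az)$. Symmetry of $a$ gives $\Psi(\sigma z)=\mathbb E[(1+\sigma\bar a)\Phi(\sigma z')]$. Since $(1+\sigma z)(1+\sigma\bar a)=(1+\bar az)(1+\sigma z')$, the first step acts by

$$U\mapsto\mathbb E[(1+\bar az)U(z')],\quad W\mapsto\mathbb E\Big[\frac{1-a^2}{1+\bar az}W(z')\Big],\quad Z\mapsto\mathbb E\Big[\frac{(1-a^2)^2}{(1+\bar az)^3}Z(z')\Big].$$

On $(W,Z)$ this is $\mathcal V$. By symmetry of $b$, the second step acts by $U\mapsto\mathbb EU(|b|z)$ and $W\mapsto\mathbb E[|b|W(|b|z)]$. On $(W,Z)$ this is $\mathcal C$. □

Write $\|\varphi\|_s:=\sum_{j\le s}\sup|\varphi^{(j)}|$.

**Lemma 2:** There is an $s$ with the following property for every $\lambda>1/2$. If a finite signed measure $\ell$ satisfies $\ell(L^k\varphi)=o(\lambda^k)$ for every polynomial test function, then $|\ell(L^k\varphi)|\le C_\lambda\|\ell\|\lambda^k\|\varphi\|_s$ for all $\varphi\in C^s$ and $k\ge0$.

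(proof) Choose $s\ge1$ with $\Delta\mathbb E|b|^{s+1}\le1/2$. Let $\mathcal B$ be the space of $C^s$ functions whose derivatives of order at most $s$ vanish at infinity. Polynomial test functions are dense in $\mathcal B$.

The derivatives of $L\varphi$ up to order $s$ are bounded by $C\|\varphi\|_s\mathbb E|g'(x)|$, which vanishes at infinity. Thus $L$ maps the unit ball of $\|\cdot\|_s$ to a bounded subset of $\mathcal B$ that is totally bounded for $\|\cdot\|_{s-1}$. The chain rule gives

$$\|L^k\varphi\|_s\le2^{-k}\|\varphi\|_s+C_k\|\varphi\|_{s-1}.$$

By Hennion's theorem [8], these two properties imply that the essential spectral radius of $L$ on $\mathcal B$ is at most $1/2$.

Let $\Pi$ be the finite-rank spectral projection for the eigenvalues of modulus at least $\lambda$. For a polynomial test function, $\ell(L^k\Pi\varphi)$ is an exponential polynomial in $k$ whose bases have modulus at least $\lambda$. It is $o(\lambda^k)$, so it vanishes. By density, $\ell L^k=\ell L^k(I-\Pi)$ on $\mathcal B$, which gives the bound. □

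### 3.2 Perturbations on a Tree

Let $N_k$ be the strength of a path of $k$ steps whose side inputs are independent with law $\pi$.

**Lemma 3:** For every $\lambda>\rho$, we have $\Delta^k\mathbb EN_k^2\le C\lambda^k$.

(proof) Let $z_k(z)$ be the hyperbolic tangent of the output for the input $\operatorname{artanh}z$. Compare a symmetric input $\pm\eta$ with the input $0$. The two outputs are conditional means of the last bit given more and fewer observations. Orthogonality, together with the identity $\mathbb Ez^2=\mathbb Ez$ for symmetric variables, gives

$$\mathbb E(z_k(\pm\eta)-z_k(0))^2=\mathbb Ez_k(\pm\eta)-\mathbb Ez_k(0)=U(\eta)-U(0).$$

Here $U$ belongs to the $k$-th iterate of $\Phi(z)=z$. Divide by $\eta^2$ and let $\eta\to0$. The proof of Lemma 1 yields $\mathbb Ez_k'(0)^2\le C(\lambda/\Delta)^k$.

Now suppose that $|b_1|,|b_k|\le1-\eta$ and $|u_k|\le1/\eta$. Then the output is bounded. Also, $g_1$ has bounded oscillation and $|g_1'|\le|g_1'(0)|$. The bound $|w'|\le C|w|$ for the remaining steps therefore gives $N_k\le C_\eta|z_k'(0)|$.

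Otherwise, delete the offending first or last step. This does not decrease the strength, and the rest of the path is independent of that step. For small $\eta$ we obtain

$$\mathbb EN_k^2\le C(\lambda/\Delta)^k+\frac{\lambda}{2\Delta}\mathbb EN_{k-1}^2,$$

and the lemma follows. □

Consider a computation tree of depth $k$. Let its leaves carry independent pairs $(x_f,X_f)$, independent of the channel values above them. Let $w_f$ be the derivative of the root message with respect to the leaf message $x_f$. Then

$$\mathbb E\Big(\sum_fw_fX_f\Big)^2=\sum_{f,f'}\mathbb E[\psi_{ff'}(x_f,x_{f'})X_fX_{f'}],\qquad\psi_{ff'}:=\mathbb E[w_fw_{f'}\mid x_f,x_{f'}].\tag{5}$$

Suppose that all $x_f$ have law $\pi$. Then $\psi_{ff}\le\mathbb EN_k^2$. For $f\ne f'$, let the two paths merge at an edge $e$ of depth $i$, entering through its children $c$ and $c'$. With $j=k-i-1$,

$$\psi_{ff'}=\Delta^{-2j}(L^j\otimes L^j)\chi,\qquad\chi(m_c,m_{c'}):=\mathbb E[w(F_e)^2\,\partial_cF_e\,\partial_{c'}F_e\mid m_c,m_{c'}],\tag{6}$$

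where $w$ belongs to the common part of the paths. By Sect. 2.2, $\chi$ and each of its derivatives are $O(\mathbb EN_i^2)$. Given $f$ and $i$, there are at most $\Delta^{j+1}$ choices of $f'$.

**Lemma 4:** Assume $\rho<1$. There are $k$ and $\eta_0>0$ such that, if the law of every $x_f$ is within $\eta_0$ of $\pi$ in the bounded-Lipschitz metric, then the following hold.

1. $\mathbb E|\sum_fw_fX_f|^2\le\frac12\Delta^{-k}\sum_f\mathbb E|X_f|^2$ for $X_f$ in any Euclidean space.
2. The strength of a leaf-to-root path satisfies $\Delta^k\mathbb EN^2\le\frac12$.

(proof) Take $\max(\rho,1/2)<\lambda<1$, and first let all leaves have law $\pi$. By Lemma 1, Lemma 2 applies to point masses. Using it in each variable of Eq. (6), together with Lemma 3, gives $|\psi_{ff'}|\le C(\lambda/\Delta)^{i+2j}$. Hence

$$\Delta^k\sum_{f'}\sup|\psi_{ff'}|\le Ck\lambda^k.$$

Choose $k$ so that this quantity and $\Delta^k\mathbb EN_k^2$ are at most $1/4$. Both $w_fw_{f'}$ and $N^2$ are bounded Lipschitz functions of the leaf messages. The two quantities therefore stay below $1/2$ for small $\eta_0$. Statement 1 follows from Eq. (5), applied to each coordinate. □

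## 4. Convergence for $\rho<1$

In this section we assume $\rho<1$ and fix $k$ as in Lemma 4. Put $R:=\lfloor(c_0/200)\log n\rfloor$. Balls of radius $50R$ in the Tanner graph are trees.

For a nonnegative matrix $B$, let $\|B\|_*$ be the largest of its row and column sums. This norm is submultiplicative and bounds the operator norms on $\ell^1$ and $\ell^\infty$. We write $G^{\circ2}$ for the entrywise square of $G$. Define

$$\delta^t:=m^{t+1}-m^t,\qquad G^{s,j}:=DF(m^{s+j-1})\cdots DF(m^s).$$

For $j\le10R$, there is at most one path of $j$ steps from $f$ to $e$. Let $\mathsf N^{s,j}_{ef}$ be its squared strength when the side inputs of step $i$ are taken from $m^{s+i-1}$. The entry is zero if there is no path. Thus $(G^{s,j})^{\circ2}\le\mathsf N^{s,j}$.

### 4.1 Preliminary Observation

We first turn Lemma 4 into estimates that hold at all edges during the first $10R$ iterations.

**Lemma 5:** Let $p\ge2$ be an integer and $\eta>0$. Let $\xi_1,\dots,\xi_\Delta\ge0$ be independent, with $\mathbb E\xi_c\le M_1$ and $\mathbb E\xi_c^p\le M_p$. Let $\theta_c\in[0,1]$ be independent of $\xi_c$, with $\mathbb E\theta_c^p\le\eta$. Then

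$$\mathbb E\Big(\sum_c\theta_c\xi_c\Big)^p\le2\Delta\eta M_p+C_{p,\eta}M_1^p.$$

(proof) Expand the power. The pure terms contribute at most $\Delta\eta M_p$. In a term with $i\ge2$ distinct indices, bound each $\theta_c$ by $1$. Hölder's inequality gives $\mathbb E\xi_c^q\le M_p^{(q-1)/(p-1)}M_1^{(p-q)/(p-1)}$. The term is thus at most $M_p^{1-\alpha}(M_1^p)^\alpha$, with $\alpha=(i-1)/(p-1)>0$. Young's inequality finishes the proof. □

**Lemma 6:** For every $\kappa>0$ there are arbitrarily small $\beta>0$ such that, with probability $1-O(n^{-20})$,

$$\|\mathsf N^{s,j}\|_*,\ \|\delta^j\|_\infty^2\ \le\ e^{\beta(\kappa\log n-j)}\qquad\text{whenever }s+j\le10R.$$

(proof) We begin with first moments. The side inputs of different steps of a path are independent, and $\pi_t\to\pi$. Cut the path into blocks of $k$ steps. Lemma 4(2) shows that each row or column sum of $\mathsf N^{s,j}$ has mean at most $C2^{-j/k}$.

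Next, $\delta_e^{t+k}=\int_0^1\sum_fw_f\delta_f^t\,d\alpha$, where $w_f$ is evaluated at the leaf messages $m_f^t+\alpha\delta_f^t$. Their laws tend to $\pi$ uniformly in $\alpha$. By Lemma 4(1), $\mathbb E|\delta_e^t|$ also decays exponentially.

Each of the three quantities (row sum, column sum, and $|\delta_e^j|$) satisfies a recursion $\xi\le\sum_c\theta_c\xi_c$ as in Lemma 5.

- For a row sum, remove the last step of each path and take $\theta_c=b^2$.
- For a column sum, remove the first step and take $\theta_c=b^2$. The remaining sum for paths from $(i,\mu)$ depends only on the branch beyond $\mu$, because a strength is a supremum over the input.
- For $|\delta_e^j|$, change the children one at a time and take $\theta_c=|b|$.

In each case the $\xi_c$ depend on disjoint branches, and $\theta_c$ does not depend on the branch of $\xi_c$. Since $r\ge3$ and the $\pi_t$ are tight, $\mathbb E\theta_c^p\to0$ uniformly as $p\to\infty$.

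Consequently, for all large $p$, the row sums, column sums and squared increments at length $j$ have $p$-th moments at most $C_pe^{-25j/\kappa}$. Take $\beta=25/(\kappa p)$, and use Markov's inequality and a union bound. □

Let $K:=\lfloor\kappa\log n\rfloor$, with $\kappa$ so small that $K\le R$. In the computation tree of $e$, let $\partial e$ be the set of edges at depth $K$. Let $\Lambda(e)$ be the set of variable nodes of the edges at smaller depth. Put $\bar G:=G^{R,K}$.

**Lemma 7:** There are $\beta>0$ and a random nonnegative matrix $P$ such that $\|P\|_*\le n^{-\beta}$ with probability $1-O(n^{-20})$, and the following holds. If $(X_f)_{f\in\partial e}$ are Euclidean vectors determined by the channel values outside $\Lambda(e)$, then

$$\Big|\sum_{f\in\partial e}\bar G_{ef}X_f\Big|^2\le\sum_{f\in\partial e}P_{ef}|X_f|^2\tag{7}$$

with probability $1-O(n^{-5})$, uniformly in $e$ and $(X_f)$.

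(proof) Condition on the channel values outside $\Lambda(e)$. For an edge $c$ at height $j$ above the leaves, put

$$x_c:=m_c^{R+j},\qquad X_c:=\sum_fG^{R,j}_{cf}X_f.$$

Pairs $(x_c,X_c)$ at the same height are conditionally independent.

Fix a small $\eta>0$ and let $j_0=\lceil\eta\log n\rceil$. The message $m_c^j$ depends only on $\Lambda(e)$ and has law $\pi_j$. For $j\ge j_0$, Lemma 6 gives $|x_c-m_c^j|=o(1)$ with unconditional probability $1-O(n^{-20})$. Hence, outside a set of conditionings of probability $O(n^{-5})$, all these $x_c$ have conditional laws within $\eta_0$ of $\pi$.

Apply Lemma 4(1) in blocks above height $j_0$, and bound the derivatives by $1$ in the remaining steps. This gives the conditional bound

$$\mathbb E|X_c|^2\le\sigma_c^2:=C\Delta^{3j_0}2^{-j/k}\,\Delta^{-j}\sum_{f\text{ below }c}|X_f|^2.$$

Let $Q_{cc'}:=\partial x_c/\partial x_{c'}$. Define $v_c:=\sigma_c^2$ at the leaves and

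$$v_c:=\sigma_c^2+e^\eta\sum_{c'\to c}Q_{cc'}^2v_{c'}$$

above them. Put $\xi_c:=|X_c|^2/v_c$, with $0/0=0$. Then $\mathbb E\xi_c\le1$, and $\xi_c\le1$ at the leaves. The Cauchy–Schwarz inequality gives $\xi_c\le e^{-\eta}\sum_{c'\to c}\xi_{c'}$, with conditionally independent summands.

By Lemma 5, $\mathbb E\xi_c^p\le C_{p,\eta}$ at all heights once $p$ is large. Thus $\xi_e\le n^\eta$ with probability $1-O(n^{-5})$. Expanding $v_e$ gives Eq. (7) with

$$P:=Cn^\eta\Delta^{3j_0}\sum_{j=0}^Ke^{\eta(K-j)}2^{-j/k}(G^{R+j,K-j})^{\circ2}(A/\Delta)^j.$$

Apply Lemma 6 with $\kappa/2$ and an exponent $\beta_1\le(\log2)/k$, which does not depend on $\eta$. We get $\|P\|_*\le n^{O(\eta)-\beta_1\kappa/2}$. It remains to take $\eta$ small. □

### 4.2 General Case

Once the iteration count exceeds the girth, perturbations arriving at $\partial e$ depend on the channel values in $\Lambda(e)$. In the spirit of the cavity method, we show that this dependence is of second order in the quantities being bounded. Lemma 7 can then be applied repeatedly.

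**Theorem 1:** Under the assumptions of Sect. 2, suppose that $\rho<1$. There is $\gamma_0>0$, depending only on $l,r,c_0$ and the channel, such that the following holds with probability $1-O(n^{-2})$. The map $F$ has a fixed point $m^*$ at which $DF$ has spectral radius less than one, and

$$\|m^t-m^*\|_\infty\le e^{-\gamma_0t}\qquad\text{for all }t\ge R.$$

(proof) By Lemma 6, there is $\beta_0>0$ such that the quantities in that lemma are at most $\varepsilon:=n^{-\beta_0}$ for $j\ge R$. For any $\kappa>0$, they are also at most $n^\kappa$ for all $j$. Let $\Omega$ be the event that these bounds and the bound $\|P\|_*\le n^{-\beta}$ of Lemma 7 hold. It has probability $1-O(n^{-20})$.

Write $x\prec y$ if $x\le n^{C\kappa}y$ for large $n$, where $C$ depends only on $l$ and $r$. For example, $\Delta^K\prec1$, and all powers of $\log n$ are $\prec1$. Only finitely many such $C$ occur below. Fix $\kappa\le1$ so small that $K\le R$ and $n^{C\kappa}\varepsilon^{1/2}\to0$ for each of them. Then put $\omega_j:=e^{-\gamma j}$, with a constant $\gamma>0$ so small that $\omega_{10R}\ge n^{-\kappa}$ and $\omega_K\ge n^{-\beta/2}$.

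For $10R\le t\le\log^2n$, let $\Omega_t\subset\Omega$ be the event that

$$\|\delta^j\|_\infty^2\le n^\kappa\varepsilon\omega_j\qquad(R\le j\le t),\tag{8}$$

$$\|(G^{s,j})^{\circ2}\|_*\le n^{C_1\kappa}\varepsilon\omega_j\qquad(j\ge R,\ s+j\le t).\tag{9}$$

The constant $C_1\ge1$ is fixed in Step 1. We have $\Omega_{10R}=\Omega$. On $\Omega_t$, all messages up to time $t+1$ have modulus $\prec1$. Each varies by $\prec\varepsilon^{1/2}$ between times $R$ and $t+1$.

*Step 1: short paths at late times.* We claim that $\Omega$ and Eq. (8) imply, for $j\le5R$ and $s+j\le t+1$,

$$\|\mathsf N^{s,j}\|_*\prec1,\qquad\text{and}\qquad\|\mathsf N^{s,j}\|_*\prec\varepsilon\ \text{ if }j\ge R.\tag{10}$$

This is known for $s\le R$. For $s>R$, compare a path started at time $s$ with the same path started at time $R$, using the same input. The maps in Eq. (3) are 1-Lipschitz, so the two orbits differ by $\prec\varepsilon^{1/2}$. The derivatives of corresponding steps then differ by at most some $\tau\prec\varepsilon^{1/2}$.

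Expand the product of the derivatives, and bound each unperturbed segment by its strength. This gives

$$\|\mathsf N^{s,j}\|_*^{1/2}\le\|\mathsf N^{R,j}\|_*^{1/2}+\sum_{i\ge1}(j\tau\sqrt\Delta)^in^{\kappa(i+1)/2}.$$

The sum is $\prec\varepsilon^{1/2}$, proving Eq. (10). This argument did not use Eq. (9). We choose $C_1$ so that Eq. (10) implies Eq. (9) for $j\le5R$.

*Step 2: changing the channel values in $\Lambda(e)$.* Fix $h\in\Omega_t$. For every $e$, let $h^e\in\Omega_t$ agree with $h$ outside $\Lambda(e)$, and put $d^{e,s}:=m^s(h)-m^s(h^e)$.

Let $B(e)$ be the set of edges whose variable node lies in $\Lambda(e)$. The matrix $B_{ce}:=\mathbf 1[c\in B(e)]$ satisfies $\|B\|_*\prec1$. The *level* of an edge $c$, relative to $e$, is the least number of steps in a path from $B(e)$ to $c$. The girth has two consequences.

- (G1) Every $f\in\partial e$ has level greater than $6R$.
- (G2) An edge outside $B(e)$ has at most one child of level at most $6R$.

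The first holds because the computation tree of $e$ is embedded up to depth $7R$. For the second, note that $\Lambda(e)$ spans a subtree which contains all neighbors of each of its checks. Two such children would join two nodes of this subtree by a short path that leaves it. This would create a short cycle.

For $t'\le t$, put $D_{ce}:=\sum_{s\le t'}(d_c^{e,s})^2$. A subscript such as $D_{>R}$ keeps only the entries of the indicated levels. Define

$$\phi(t'):=\|D_{>3R}\|_*,\qquad\Gamma_{\rm in}:=B+AD_{\le R},\qquad\Gamma_{\rm out}:=AD_{>R}.$$

We shall prove that, for $t'=t$,

$$\|\Gamma_{\rm in}\|_*\prec1,\qquad\|\Gamma_{\rm out}\|_*\prec\varepsilon.\tag{11}$$

Let $c$ have level $j\le3R$, with shortest path $e_0\to\dots\to e_j=c$ from $B(e)$. By (G2), its side inputs have level greater than $6R$. Changing these inputs one step at a time gives

$$|d_c^{e,s}|\le N(e_0\to c)\,|d_{e_0}^{e,s-j}|+\sum_{i=1}^jN(e_i\to c)\sum_{f\to e_i,\ f\ne e_{i-1}}|d_f^{e,s-j+i-1}|.$$

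The strengths are those for $h$ at the corresponding times, and terms with negative time are omitted. Square this inequality, use $|d_{e_0}^{e,s-j}|\prec1$, and sum over $s$. Entrywise, we get

$$D_{\le3R}\prec\mathsf NB+\mathsf NAD_{>3R},$$

where $\mathsf N$ is the sum of the matrices in Eq. (10). At levels above $R$, only lengths above $R$ occur in the first term. Hence

$$\|\Gamma_{\rm in}\|_*\prec1+\phi(t'),\qquad\|\Gamma_{\rm out}\|_*\prec\varepsilon+\phi(t').\tag{12}$$

To bound $\phi$, write $d^{e,s+1}=DF(m^s(h))d^{e,s}+q^{e,s}$. For $s\le t'$ we have $|q_c^{e,s}|\prec(\Gamma_{\rm in}+\Gamma_{\rm out})_{ce}$. This follows from Taylor's formula outside $B(e)$, and from the bound on messages in $B(e)$. Also,

$$d^{e,s}=\sum_{i<s}G^{i+1,s-i-1}q^{e,i}.$$

For $\Gamma\ge0$, Cauchy–Schwarz gives $(\sum_f|G_{cf}|\Gamma_{fe})^2\le\|\Gamma\|_*(G^{\circ2}\Gamma)_{ce}$. The matrix $\Gamma_{\rm in}$ is supported on levels at most $R+1$, so it needs at least $R$ steps to reach levels above $3R$. For $t'<t$, Eqs. (9), (10) and (12) now give

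$$\phi(t'+1)\prec\varepsilon(1+\phi(t'))^2+(\varepsilon+\phi(t'))^2.$$

Thus $\phi(t')\le\varepsilon^{1/2}$ implies $\phi(t'+1)\prec\varepsilon$, and hence $\phi(t'+1)\le\varepsilon^{1/2}$. Since $\phi(0)=0$, induction proves Eq. (11).

*Step 3: the dependence is of second order.* Let $X^j$ be one of the following processes, started at time $s$.

1. $X^j=\delta^j$, with $s=0$.
2. $X_c^j$ is row $c$ of $G^{s,j}$, regarded as a vector.
3. $X^j$ is a fixed column of $G^{s,j}$.

Write $[X]:=\max_c|X_c|^2$ in cases 1 and 2, and $[X]:=\sum_c|X_c|^2$ in case 3. For $j\ge3R$ and $s+j\le t$, we claim that

$$[Y]\prec\varepsilon^2\omega_j,\qquad\text{where }Y_e^2:=\sum_{f\in\partial e}|X_f^j(h)-X_f^j(h^e)|^2.\tag{13}$$

Let primes refer to $h^e$, and put $Q_i:=DF(m^{s+i})$. The difference $\tilde X^i:=X^i-X'^i$ satisfies $\tilde X^{i+1}=Q_i'\tilde X^i+v^i$. In cases 2 and 3, we have $\tilde X^0=0$ and $v^i=(Q_i-Q_i')X^i$.

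In case 1, $\delta^{i+1}=\bar Q_i\delta^i$ with $\bar Q_i:=\int_0^1DF(m^i+\alpha\delta^i)\,d\alpha$. Therefore

$$v^i=(\bar Q_i-\bar Q_i')\delta^i+(\bar Q_i'-Q_i')(d^{e,i+1}-d^{e,i}).$$

Here $\tilde X^0$ is supported on $B(e)$ and has entries $\prec1$. We treat it as an additional source $v^{-1}$.

In all cases we can thus split $v^i=v^i_{\rm in}+v^i_{\rm out}$ so that

$$|v^i_{{\rm in},c}|^2\prec(\Gamma_{\rm in})_{ce}\,y_c^i,\qquad|v^i_{{\rm out},c}|^2\prec(\Gamma_{\rm out})_{ce}\,y_c^i,$$

with a vector $y^i\ge0$ that does not depend on $e$. In cases 2 and 3, $y_c^i=\sum_{f\to c}|X_f^i(h)|^2$. In case 1, its entries are the bound for $\|\delta^i\|_\infty^2$ on $\Omega_t$, and $y^{-1}=1$. The norm of $y^i$ is $\prec\omega_i$, and is $\prec\varepsilon\omega_i$ if $i\ge R$. Here the norm is $\ell^\infty$ in cases 1 and 2, and $\ell^1$ in case 3.

The source $v^i$ contributes $G'v^i$ to $\tilde X^j$, where $G'$ is a product of $j-i-1$ Jacobians for $h^e$. For the outer part,

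$$|(G'v^i_{\rm out})_f|^2\prec\|G'^{\circ2}\|_*\,(\Gamma_{\rm out}^{\mathsf T}y^i)_e.$$

Equation (11) supplies one factor $\varepsilon$. A second comes from $G'$ or $y^i$, since $\max(i,j-i-1)\ge R$. As a vector indexed by $e$, this contribution has norm $\prec\varepsilon^2\omega_j$.

For the inner part, (G1) shows that the contribution at $f\in\partial e$ vanishes unless $G'$ has length at least $5R$. In that case write $G'=G_2G_1$, where $G_1$ has length $R$.

Each row of $G_1$ meets the support of $v^i_{\rm in}$ in at most $1+\Delta|B(e)|\prec1$ entries. Indeed, by (G2), the corresponding paths in the computation tree can branch only at edges of $B(e)$. The column bound in Eq. (9) therefore gives

$$\sum_c|(G_1v^i_{\rm in})_c|^2\prec\varepsilon\sum_c|v^i_{{\rm in},c}|^2.$$

The row bound for $G_2$ now yields

$$|(G'v^i_{\rm in})_f|^2\prec\varepsilon^2\omega_{j-i}\,(\Gamma_{\rm in}^{\mathsf T}y^i)_e.$$

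This also has norm $\prec\varepsilon^2\omega_j$. The number of pairs $(i,f)$ is $\prec1$, so Eq. (13) follows.

*Step 4: induction on $t$.* By Step 1, to pass from $\Omega_t$ to $\Omega_{t+1}$ it suffices to bound $[X^{j+K}]$ in the three cases when $s+j+K=t+1$ and $j\ge4R$.

On $\Omega_t$ we have $X^{j+K}=\tilde GX^j$, where $\tilde G$ is a product of $K$ matrices $Q_i$ or $\bar Q_i$. These are evaluated at times after $R$, so the entries of $\tilde G-\bar G$ have modulus $\prec\varepsilon^{1/2}$.

Let $\mathbb E_e$ denote integration over the channel values in $\Lambda(e)$. For $f\in\partial e$, define

$$\bar X_f^e:=\mathbb E_e[X_f^j\mathbf 1_{\Omega_t}]\big/\mathbb E_e[\mathbf 1_{\Omega_t}],$$

with $0/0=0$. The denominator is positive almost everywhere on $\Omega_t$. These vectors satisfy the hypothesis of Lemma 7. Thus Eq. (7) holds for all $e$ and all the processes, except with probability $O(n^{-3}\log^2n)$.

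By Jensen's inequality, for almost every $h\in\Omega_t$ we can choose the $h^e\in\Omega_t$ so that $\sum_f|X_f^j(h)-\bar X_f^e|^2\le Y_e^2$. Equation (7) then gives

$$|X_e^{j+K}|^2\le6\sum_fP_{ef}|X_f^j|^2+n^{C\kappa}\Big(Y_e^2+\varepsilon\sum_{f\in\partial e}|X_f^j|^2\Big).$$

By Eqs. (8), (9) and (13),

$$[X^{j+K}]\le6n^{-\beta}[X^j]+n^{C\kappa}\varepsilon^2\omega_j.$$

Since $\omega_K\ge\max(n^{-\beta/2},n^{-\kappa})$, this proves Eqs. (8) and (9) at time $t+1$, with the same constants. Hence the event $\Omega_t$ with $t=\lfloor\log^2n\rfloor$ has probability $1-O(n^{-2})$.

*Step 5: convergence.* Work on this event, and put $J:=\lceil(2/\gamma)\log n\rceil\ge R$. By Eq. (9) and Cauchy–Schwarz, $G^{s,J}$ has $\ell^\infty$ operator norm at most $\sqrt{l/n}$. The derivative of $F^J$ is Lipschitz with constant $C^J=n^{O(1)}$. Hence, for a constant $C_2\ge1$ independent of $s$, the map $F^J$ is $n^{-1/4}$-Lipschitz on the ball of radius $n^{-C_2}$ about $m^s$.

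By Eq. (8), we can choose $s=O(\log n)$, $s\ge R$, with $\sum_{i=s}^{s+J}\|\delta^i\|_\infty\le n^{-C_2-1}$. Then $F^J$ maps the ball into itself. By the contraction principle it has a unique fixed point $m^*$ there, and $\|m^*-m^s\|_\infty\le2n^{-C_2-1}$.

The point $F(m^*)$ also lies in the ball and is fixed by $F^J$. Therefore $F(m^*)=m^*$. Moreover, $\|DF(m^*)^J\|<1$.

The points $m^s,\dots,m^{s+J}$ all lie in the ball. Thus, for every $t\ge s$,

$$\|m^t-m^*\|_\infty\le n^{-1-\lfloor(t-s)/J\rfloor/4}.$$

For $R\le t\le s$, Eq. (8) gives $\|m^t-m^*\|_\infty\prec\varepsilon^{1/2}$. Since $s$ and $J$ are $O(\log n)$, these bounds imply the theorem. □

## 5. Instability for $\rho>1$

We measure agreement of message vectors by

$$\operatorname{dist}(m,m'):=|E|^{-1}\sum_e\min(1,|m_e-m_e'|).$$

**Theorem 2:** Under the assumptions of Sect. 2, suppose that $\rho>1$. There are $\eta>0$ and $k_0$ such that, for every fixed $k\ge k_0$, the following holds with probability tending to one. At every fixed point $m^*$ with $\operatorname{dist}(m^*,m^k)\le\eta$, the Jacobian $DF(m^*)$ has a real eigenvalue of modulus greater than one.

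(proof) *Step 1: a necessary inequality.* We use the symmetric form of the Jacobian that underlies the work of Watanabe and Fukumizu [19]. At a check $\mu$, consider the law proportional to $\exp(\sum_i m_{(i,\mu)}\sigma_i)$ on the configurations of even parity. Let $\mathsf C$ be the matrix on $E$ whose block at $\mu$ is the correlation matrix of this law, with its diagonal removed. The standard deviations are $s_e=\operatorname{sech}(m_e+\hat m_e)$. Let $\mathsf V$ have the block $\mathbf 1\mathbf 1^{\mathsf T}-I$ at each variable node.

Differentiating the means $\tanh(m_e+\hat m_e)$ gives $\partial\hat m_e/\partial m_f=s_e^{-1}\mathsf C_{ef}s_f$. Since $\mathsf C$ is symmetric, Eq. (2) implies $\|\mathsf C\|_2\le1$. At a fixed point, $s_e$ depends only on the variable node of $e$. Hence

$$DF=\operatorname{diag}(s)^{-1}\,\mathsf V\mathsf C\,\operatorname{diag}(s).$$

Suppose that $DF(m^*)$ has no real eigenvalue of modulus greater than one. Then $M_\tau:=\mathsf V^{-1}-\tau\mathsf C$ is invertible for real $|\tau|<1$. Write $M_\tau=\mathsf U\mathsf U^{\mathsf T}-D_\tau$. Here $D_\tau=I+\tau\mathsf C\succeq(1-|\tau|)I$, and $\mathsf U$ is the edge–variable incidence matrix divided by $\sqrt{l-1}$.

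The matrix $\mathsf H_\tau:=\mathsf U^{\mathsf T}D_\tau^{-1}\mathsf U-I$ is then invertible. It is positive definite at $\tau=0$, and hence for all $|\tau|<1$. The identity

$$M_\tau^{-1}=-D_\tau^{-1}+D_\tau^{-1}\mathsf U\mathsf H_\tau^{-1}\mathsf U^{\mathsf T}D_\tau^{-1}$$

yields, for every vector $y$,

$$y^{\mathsf T}M_\tau y+\frac{|M_\tau y|^2}{1-|\tau|}\ge0.\tag{14}$$

*Step 2: an eigenvector on the infinite tree.* Consider square-integrable functions $X$ of the channel values in a computation tree that are invariant under its automorphisms. Each defines a value $X_e$ at every edge of the infinite tree. With the limit messages $m$, put

$$(\mathcal JX)_e:=\sum_{f\to e}\partial_fF_e(m)X_f,\qquad\ell_X(\varphi):=\mathbb E[X_e\varphi(m_e)].$$

Then $\ell_{\mathcal JX}=\ell_XL$.

The adjoint $\mathcal M^*$ has an eigenvector $\xi\ne0$ lying in $H_1$ or in $H_3$, with eigenvalue $\zeta\in\{\rho,-\rho\}$. Choose $\lambda\in(\sqrt\rho,\rho)$ larger than the modulus of every eigenvalue other than $\pm\rho$.

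If $X_0$ is a bounded, compactly supported function of $m_e$, then $\ell_{X_0}\circ\iota$ is represented by a vector $\xi_0\in H$. These vectors are dense, for the following reason. The support of $\pi$ has at least two points and is invariant under some map (3) with $0<|b|<1$. This map is an injective contraction, so the support has a finite accumulation point. An analytic function $\iota(W,Z)$ that vanishes on the support is therefore zero, and so is $(W,Z)$.

The spectral projection of $\mathcal M^*$ for $\pm\rho$ has finite rank. By density, we can choose $X_0$ so that it maps $\xi_0$ exactly to $\xi$. For polynomial test functions $\varphi=\iota(W,Z)$, Lemma 1 gives

$$\ell_{X_0}(L^k\varphi)=\zeta^k\langle\xi,(W,Z)\rangle+o(\lambda^k).$$

Thus Lemma 2 applies to $\ell_{X_1}$, where $X_1:=\mathcal JX_0/\zeta-X_0$. By Eqs. (5) and (6), and by Lemma 3 with a rate in $(\rho,\lambda^2)$,

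$$\mathbb E(\mathcal J^kX_1)_e^2\le C\sum_{i=0}^k\Delta^i\,\mathbb EN_i^2\,\lambda^{2(k-i)}\le C\lambda^{2k}.$$

Therefore $(\mathcal J/\zeta)^kX_0$ converges in $L^2$ to some $X$. It satisfies $\mathcal JX=\zeta X$, and $\ell_X(\iota(W,Z))=\langle\xi,(W,Z)\rangle$ for polynomials $W$ and $Z$.

*Step 3: violation of Eq. (14).* Put $y_e:=s_eX_e$. We claim that $\mathbb E[y_e(\mathsf Cy)_e]\ne0$. Let $\alpha_j:=\ell_X(\frac d{dx}\tanh^jx)$. These numbers are $O(j)$ and are not all zero. The definitions of $W$ and $Z$ give

$$\alpha_{2j-1}=\alpha_{2j}\ \text{ if }\xi\in H_3,\qquad\frac{\alpha_{2j-1}}{2j-1}=\frac{\alpha_{2j}}{2j}\ \text{ if }\xi\in H_1.$$

The covariance of two bits of a check is $\partial_1\partial_2\log(1+b\tanh x_1\tanh x_2)$. Condition on $|b|<1$, expand the logarithm, and use the symmetry of $b$, as in [13]. Since the incoming pairs $(m_e,X_e)$ are independent,

$$\mathbb E[y_e(\mathsf Cy)_e]=(r-1)\,\mathbb E\sum_{j\ge1}b^{2j}\Big(\frac{\alpha_{2j-1}^2}{2j-1}-\frac{\alpha_{2j}^2}{2j}\Big).$$

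This is positive in the first case and negative in the second, proving the claim.

Now $M_\tau y=(1/\zeta-\tau)\mathsf Cy$ and $|1/\zeta|<1$. For $\tau$ close to $1/\zeta$ on the appropriate side,

$$\mathbb E\Big[y_e(M_\tau y)_e+\frac{(M_\tau y)_e^2}{1-|\tau|}\Big]<0.\tag{15}$$

The inequality persists when $X$ is replaced by a sufficiently close bounded function of finite depth. The integrand is then bounded, local, and continuous in the messages. Its expectation stays below a negative constant when $m$ is replaced by $m^k$ with $k\ge k_0$.

On the finite graph, the average of this integrand over $E$ converges in probability to its expectation, by Chebyshev's inequality. Since the $\pi_k$ are tight, there is $\eta>0$, independent of $k$, such that the average stays negative for all $m^*$ with $\operatorname{dist}(m^*,m^k)\le\eta$. Every such fixed point violates Eq. (14). □

We say that decoding *converges stably to the density-evolution limit* if two conditions hold. First, with probability tending to one, $m^t$ tends to a fixed point $m^*$ at which $DF$ has spectral radius less than one. Second, $\operatorname{dist}(m^*,m^k)\to0$ in probability as $n\to\infty$ and then $k\to\infty$.

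In Theorem 1, $m^*$ is within $o(1)$ of $m^R$, which is computed on a tree. Combining the two theorems gives the following.

**Corollary 1:** Under the assumptions of Sect. 2, suppose that $\rho\ne1$. Sum-product decoding converges stably to the density-evolution limit if and only if $\rho<1$.

## 6. Application of Theorems 1 and 2

### 6.1 Exchange of Limits

Let $P_b(n,t)$ be the bit error probability after $t$ iterations. Korada and Urbanke [9] asked whether its limits in $n$ and $t$ can be exchanged, and studied the question below the threshold.

**Corollary 2:** Under the assumptions of Theorem 1, suppose that the limiting law of the decision variable $h_i+\sum_\nu\hat m_{(i,\nu)}$ has no atom at zero. (This is automatic for the Gaussian channel.) Then

$$\lim_{n}\liminf_{t}P_b(n,t)=\lim_n\limsup_tP_b(n,t)=\lim_t\lim_nP_b(n,t).$$

(proof) With probability tending to one, the decision variables at all times $t\ge R$ are uniformly within $o(1)$ of those at time $R$. The law of the latter tends to the density-evolution limit. □

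### 6.2 Value of $\rho$

Put $q:=\mathbb E\tanh^2m_e$ and $q_0:=\mathbb E\tanh^2h_i$. Let $\mathfrak B:=\mathbb Ee^{-h_i}$ be the Bhattacharyya parameter of the channel.

**Lemma 8:** We have

$$\Delta q^{r-2}\,\big|\mathbb E[(1-a^2)(1-2a^2)]\big|\le\rho\le\Delta q^{r-2}\,\mathfrak B.$$

(proof) The lower bound is $|\langle z,S_1z\rangle|$. For the upper bound, $\|\mathcal C\|=\mathbb Eb^2=q^{r-2}$. By symmetry, $\|\mathcal V\|\le\mathbb E\operatorname{sech}u=\mathbb Ee^{-u}\le\mathfrak B$. □

This gives a criterion that does not require computing density evolution.

**Corollary 3:** In the setting of Sect. 2.1, suppose that some $\bar q\in(0,1)$ satisfies

$$1-(1-q_0)(1-\bar q^{\,r-1})^{l-1}\le\bar q,\qquad(l-1)(r-1)\,\mathfrak B\,\bar q^{\,r-2}<1.$$

Then the channel is above the threshold and the conclusion of Theorem 1 holds.

(proof) For independent symmetric $z$ and $y$, the combination $z'=(z+y)/(1+zy)$ satisfies

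$$\mathbb E(1-z'^2)=\mathbb E\frac{(1-z^2)(1-y^2)}{1-z^2y^2}\ge\mathbb E(1-z^2)\,\mathbb E(1-y^2).\tag{16}$$

Second moments multiply at a check. By induction, $\mathbb E\tanh^2m_e^t\le\bar q$ on the tree for all $t$. Now apply Lemma 8. □

**Example 1:** Take $(l,r)=(3,6)$ and the binary symmetric channel with crossover probability $p$. Then $q_0=(1-2p)^2$ and $\mathfrak B=2\sqrt{p(1-p)}$. Corollary 3 applies with $\bar q=0.585$ for $0.14\le p\le0.2$, and with $\bar q=0.5$ for $0.2\le p<0.5$. The matrix of [15] has spectral radius $10$ for every $p$. Between the threshold, about $0.084$, and $0.14$, a finer evaluation of Eq. (4) is needed.

**Example 2:** The case $\rho>1$ occurs for $l=4$, $p=1/(4r)$ and large $r$.

Combine the channel with a symmetric $y$. By the identity in Eq. (16), the mean of $1-z'^2$ given $|y|$ is at most $1/r$. If $|y|$ is bounded away from one, this mean is $(1+o(1))/r$, and $1-z'^2=O(1/r)$.

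Suppose that $\mathbb E\tanh^{80}m_e^t\le1-20/r$, as is true at $t=0$. Then $\mathbb E\tanh^{80}\hat m\le e^{-40/3}$, so $|\tanh\hat m|>0.9$ has probability less than $0.01$. Hence

$$1-\mathbb E\tanh^{80}m_e^{t+1}\ge(0.97-o(1))\,40/r,$$

and the supposition holds for all $t$. The channel is therefore above the threshold.

The same estimates give $q\ge1-1/r$ and $\mathbb E[(1-a^2)(1-2a^2)]\le-(0.96-o(1))/r$. By Lemma 8, $\rho\ge2.88/e-o(1)>1$.

## 7. Conclusion

We have studied parallel sum-product decoding above the threshold, for regular LDPC codes of logarithmic girth and symmetric channels with finite log-likelihood moments. When $\rho\ne1$, the decoder converges stably to the density-evolution limit exactly when $\rho<1$. This condition depends only on the degrees and the channel. The boundary $\rho=1$, graphs with short cycles, and the eventual behavior of the messages for $\rho>1$ are not treated here.
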